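# Disjoint Islands: Horizon-Free Regret for Learning Stable Matchings from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a market with $N\le K$ agents on its two sides, all of whom learn their preferences from Bradley–Terry comparisons. Regret counts the rounds in which the matching played is unstable. For minimum preference gap $\Delta$, Liu, Wang, Etesami and Li give the bound $O\big(\frac{N}{\Delta^2}\log\frac{T}{K\Delta^2}\big)$ over $T$ rounds. We remove the logarithm altogether. Our algorithm, $\mathsf{PrefCUT}$, asks each agent for at most one comparison per round, runs in polynomial time, and has expected regret $O(N/\Delta^2)$ at every horizon. It certifies a stable matching at confidence $1-\eta$ in $O\big((N+\log\frac1{\eta\Delta})/\Delta^2\big)$ expected rounds, so the costs of market size and confidence add rather than multiply. This stopping time is optimal at high confidence. The regret is also $O(K\log K/\Delta_*^2)$, where $\Delta_*\ge\Delta$ is the largest margin by which a matching is stable, and this bound is minimax optimal in balanced markets. The main tool is a perturbed market-clearing equation with a unique solution. It partitions the preference profiles into disjoint islands, each described by at most $4N$ cuts in the agents' rankings.

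## 1 Introduction

How long must a two-sided market remain unstable when its members discover their preferences one noisy comparison at a time? In the competing-bandits model [17], agents observe numerical rewards from their partners, and regret grows logarithmically with the horizon. For uncertainty on both sides, Basu [4] uses super-stability to avoid resolving irrelevant gaps, and Athanasopoulos et al. [2] do the same for the optimal stable matching. Mirfakhar et al. [19] show that numerical side observations, in the form of interviews, allow horizon-free regret $O(NK^2/\Delta^2)$. Kong et al. [15] study relative feedback. Our starting point is the work of Liu et al. [16], in which both sides learn from comparisons. Their algorithm $\mathsf{PrefLID}$ groups the remaining preference profiles into *islands* that share a stable matching, and stops when one island is left. Its guarantee is inherited from a baseline, $\mathsf{P2ETG}$, that learns every ranking in full.

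The difficulty in improving that guarantee is that a market may have many stable matchings. A learner can move among many false candidates, and refuting one need not teach it anything about a true one. Learning all rankings avoids this problem, but takes $\Omega(K\log N/\Delta^2)$ rounds even at constant confidence (Theorem 3).

We instead give every profile a single canonical certificate of stability. A false certificate must then contradict the true one at some agent. Sampling near the cuts of the current guess therefore makes progress on the true certificate, and at most $2N$ agents take part in that certificate.

**Literature Comparison:** Table 1 lists the closest guarantees. The first three rows use different feedback, and each work defines its gap on its own scale, so those rows are only indicative.

| Work | Feedback | Target | Regret | Rounds to stop |
|---|---|---|---|---|
| [4] | Rewards | Any stable | $K\log T/\Delta_*^2$ | – |
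| [2] | Rewards | Optimal stable | $K\log(KT/\Delta)/\Delta^2$ | $K\log\frac{K}{\eta\Delta}/\Delta^2$ |
| [19] | Interviews | Optimal stable | $NK^2/\Delta^2$ | – |
| [16] | Comparisons | Any stable | $N\log\frac{T}{K\Delta^2}/\Delta^2$ | At most full resolution |
| This paper | Comparisons | Any stable | $\min\{N/\Delta^2,\ K\log K/\Delta_*^2\}$ | $(N+\log\frac1{\eta\Delta})/\Delta^2$ |

*Table 1: Orders of growth. As in [16], the largest ratio of Bradley–Terry parameters is treated as a constant here and in the abstract. Our theorems display it.*

Our contributions are the following.

- **Disjoint Islands:** Each profile belongs to exactly one island, which can be computed in polynomial time without enumerating refinements. (Sec. 3.)
- **Horizon-Free Regret and Additive Stopping Time:** $\mathsf{PrefCUT}$ attains the last row of Table 1 without knowing the horizon or any gap. (Sec. 4.2.)
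- **Lower Bounds:** The regret bound in terms of $\Delta_*$ is minimax optimal when $K\le N^{O(1)}$, and the stopping time is optimal at high confidence. (Sec. 4.3.)

Several ingredients have earlier sources. Stable matchings are described by cutoffs in [1, 3] and by nonexpansive maps in [8]. Clearing a market at the minimum of the two sides' demands, with uniqueness obtained from substitutability, appears in [10]. Haslebacher [12] discounts an $\ell_1$-nonexpansive map to make its fixed point unique, and then rounds, for the ARRIVAL problem. Making progress through conflicting certificates is a classical argument for decision trees [6]. What we add is the resulting partition of profiles and its use in learning.

## 2 Preliminaries

**Stability & Matching:** The two sides are $\mathcal A=\{a_1,\dots,a_N\}$ and $\mathcal B=\{b_1,\dots,b_K\}$, with $N\le K$ and $K\ge2$. For an agent $v$, let $O_v$ be the opposite side and $n_v=|O_v|$. We call the members of $O_v$ the *candidates* of $v$. A *profile* $\sigma$ gives each $v$ a strict ranking $r_v:O_v\to\{1,\dots,n_v\}$, with rank 1 the best. Every agent prefers any partner to being single. A matching $\rho$ is *stable* if no two agents prefer each other to their assignments under $\rho$. A stable matching always exists [11]. Logarithms are natural, and $C,c_0$ denote positive absolute constants that may change between occurrences.

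**Definition 2.1 (Cuts and Consent).** A *cut* is a pair $(v,k)$ with $1\le k<n_v$. Its *top set* is $\{w:r_v(w)\le k\}$. The *consent vector* of $v$ at depth $\tau_v\in\mathbb R$ is
$$y_v(w)=\min\{1,\ (\tau_v-r_v(w)+1)^+\},\qquad w\in O_v .$$

Thus $v$ consents to a prefix of its list, with at most one fractional entry. For $\tau_v\ge0$ we have $\sum_w y_v(w)=\min\{\tau_v,n_v\}$.

**Lemma 2.1.** *Suppose $w\ne w'$, $y_v(w)>0$ and $y_v(w')<1$. Then $r_v(w)\le\lceil\tau_v\rceil\le r_v(w')$, and $r_v(w)\le k<r_v(w')$ for some $k\in\{\lfloor\tau_v\rfloor,\lceil\tau_v\rceil\}$.*

*Proof.* The hypotheses give $r_v(w)\le\lceil\tau_v\rceil\le\lfloor\tau_v\rfloor+1\le r_v(w')$, and the two ranks differ. Take $k=\lfloor\tau_v\rfloor$ if $r_v(w)\le\lfloor\tau_v\rfloor$. Otherwise take $k=\lceil\tau_v\rceil=r_v(w)$. ∎

### 2.1 Matchings on Partial Orderings

A matching is *super-stable* for a collection of partial orders if it is stable under all their linear extensions [13]. One can find such a matching, or report that none exists, in polynomial time [7]; see also [4].

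**Definition 2.2 (Margin).** Let $f_v(w)$ be real scores, and give being single the score $-\infty$. The *margin* of $\rho$ under $f$ is
$$\min_{(a,b)\notin\rho}\ \max\{f_a(\rho(a))-f_a(b),\ \ f_b(\rho(b))-f_b(a)\}.$$

For scores without ties, stability is equivalent to positive margin. For $s>0$, margin at least $s$ is equivalent to super-stability under the partial orders that keep only score differences of at least $s$. Trying each difference as $s$ finds a matching of largest positive margin, if one exists, in polynomial time.

## 3 Structural Properties & Algorithms

**The Clearing Equation:** Fix a profile $\sigma$ and put $\gamma=1/(2NK)$. Given depths $\tau=(\tau_v)_v$, let $x_{ab}=x_{ba}=\min\{y_a(b),y_b(a)\}$. We require
$$F_v(\tau):=\sum_{w\in O_v}x_{vw}+(\tau_v-n_v)^++\gamma\tau_v=1\qquad\text{for every }v. \tag{1}$$
The second term allows $v$ to stay single once its list is exhausted. The third is a small perturbation that forces uniqueness.

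**Lemma 3.1.** *Equation (1) has exactly one solution. Its coordinates are positive, and it can be computed in polynomial time.* (Proof in §A.)

**Definition 3.1 (Islands).** Let $\tau(\sigma)$ be this solution and $y(\sigma)$ its consent vectors. Agent $v$ is *active* if $\tau_v<n_v$. The *canonical cuts* of $\sigma$ are the cuts $(v,k)$ with $k\in\{\lfloor\tau_v\rfloor,\lceil\tau_v\rceil\}$. The *island* of $\sigma$ is $\{\sigma':y(\sigma')=y(\sigma)\}$.

The islands of [16] may overlap, whereas these partition the set of profiles.

**Theorem 1 (Structure of the Islands).** *Let $\sigma$ be a profile and $y=y(\sigma)$.*

*(a) A profile lies in the island of $\sigma$ if and only if it has the same top sets as $\sigma$ at the canonical cuts of $\sigma$.*

*(b) One can compute in polynomial time a matching $\rho(\sigma)$, the* centroid*, that covers all active agents. For each pair outside $\rho(\sigma)$, one of its agents has a canonical cut with its partner above the cut and the other agent below. Hence the centroid is stable throughout the island, and there are at most $2N$ active agents and $4N$ canonical cuts.*

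*(c) If $y'=y(\sigma')\ne y$, then there are an agent $v$ and candidates $w,w'$ with $y_v(w)>y'_v(w)$ and $y_v(w')<y'_v(w')$.*

*Proof.* (a) For inactive $v$, the vector $y_v$ is identically 1. For active $v$, it is determined by $\tau_v$ and the prefixes of lengths $\lfloor\tau_v\rfloor$ and $\lceil\tau_v\rceil$. So if $\sigma'$ has the same top sets, then $\tau(\sigma)$ solves (1) for $\sigma'$, and uniqueness gives $y(\sigma')=y$. Conversely, $y_v$ determines those two prefixes as $\{y_v=1\}$ and $\{y_v>0\}$.

(b) By (1), every agent has $\sum_wx_{vw}<1$, and an active agent has $\sum_wx_{vw}>1-\gamma n_v$. A nonempty set $S$ of active agents on one side is therefore incident to weight greater than $|S|-\gamma NK=|S|-\frac12$. So $S$ has at least $|S|$ neighbours in the graph $\{ab:x_{ab}>0\}$. By Hall's theorem, the active agents of either side can be covered by a matching in this graph. The Mendelsohn–Dulmage theorem [18] states that if a subset of each side of a bipartite graph can be covered separately, then one matching covers both subsets. Let $\rho(\sigma)$ be such a matching, found by a weighted matching computation.

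Let $(a,b)\notin\rho(\sigma)$. Since $x_{ab}<1$, we may assume by symmetry that $y_a(b)<1$. Then $a$ is active and has a partner $b'$ with $y_a(b')>0$. Lemma 2.1 provides the cut. Stability follows from (a). The counts follow because a matching covers at most $2N$ agents and only active agents have canonical cuts.

(c) Suppose that $y_v$ and $y'_v$ are coordinatewise comparable for every $v$. Comparing their sums shows that $\tau_v\ge\tau'_v$ implies $y_v\ge y'_v$, and that $\tau_v\le\tau_v'$ implies $y_v\le y'_v$. Let
$$P=\{a\in\mathcal A:\tau_a>\tau'_a\},\qquad Q=\{b\in\mathcal B:\tau_b<\tau'_b\}.$$
Equation (1) for the two profiles gives
$$0=\sum_{a\in P}\big(F_a(\tau)-F'_a(\tau')\big)-\sum_{b\in Q}\big(F_b(\tau)-F'_b(\tau')\big).$$
Pairs in $P\times Q$ cancel. A pair with $a\in P$ and $b\notin Q$ contributes $x_{ab}-x'_{ab}\ge0$. A pair with $a\notin P$ and $b\in Q$ contributes $x'_{ab}-x_{ab}\ge0$. The other terms contribute at least $\gamma\sum_{v\in P\cup Q}|\tau_v-\tau'_v|$. Hence $P=Q=\emptyset$. Exchanging $\sigma$ and $\sigma'$ gives $\tau=\tau'$, and so $y=y'$, a contradiction. ∎

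## 4 Online Learning

**Interaction Protocol:** In round $t$ the learner plays a matching $\rho_t$. It may then ask each agent for at most one comparison between two of that agent's candidates. Section 4.2 also covers three stricter protocols.

**Definition of Regret:** As in [16], $\mathrm{Reg}(T)=\sum_{t\le T}\mathbf 1\{\rho_t\text{ is not stable}\}$. A learner is *$\eta$-correct* if, on every market, it stops after an almost surely finite number $T_{\rm stop}$ of rounds and commits to a matching that is stable with probability at least $1-\eta$.

### 4.1 The Bradley–Terry Model and Gap Parameters

Agent $v$ has distinct unknown parameters $\theta_{v,w}>0$, whose order is its true ranking. Comparisons are independent, and $w$ beats $w'$ with probability $\theta_{v,w}/(\theta_{v,w}+\theta_{v,w'})$ [5]. Write $u_v(w)=\log\theta_{v,w}$ and
$$\kappa=\max_{v,w,w'}\frac{\theta_{v,w}}{\theta_{v,w'}},\qquad \Delta=\min_{v,\ w\ne w'}|u_v(w)-u_v(w')| .$$

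Let $\Delta_*\ge\Delta$ be the largest margin of a matching under $u$. This is the admissible gap of [4] on the log-odds scale. Every correct certificate of super-stability, including that of $\mathsf{PrefLID}$, orders some pair whose gap is at most $\Delta_*$.

For a canonical cut $(v,k)$ of the true profile, take the midpoint of the $k$-th and $(k+1)$-th largest values of $u_v$. Let $d_1\le\dots\le d_{n_v}$ be the distances of the values $u_v(w)$ from that midpoint, and set
$$H(v,k)=\sum_j\frac{\log^3(2j)}{d_j^2}.$$
Let $H$ be the sum and $H_{\max}$ the maximum of these quantities over the true canonical cuts. Since $d_j\ge(\lceil j/2\rceil-\frac12)\Delta\ge j\Delta/4$, Theorem 1(b) gives
$$H_{\max}\le C/\Delta^2,\qquad H\le CN/\Delta^2. \tag{2}$$

**Remark 4.1 (Conventions).** The protocol of [16] allows a set of comparisons per round, but its pseudocode advances the clock once per comparison. Its appendix measures gaps between reciprocals of the parameters, and its constants contain $\kappa^2$. We compare bounds using rounds and log-odds gaps. On this scale, round-robin exploration costs order $K\log T/\Delta^2$, which is the rate of [16] for $N=K$. For a fixed market, the removal of $\log T$ does not depend on these conventions.

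### 4.2 Preference Resolution at Canonical Cuts ($\mathsf{PrefCUT}$)

Each agent $v$ fixes a reference candidate $o_v$. To *sample* $w$, it compares $w$ with $o_v$, or tosses a fair coin if $w=o_v$. The outcome is Bernoulli with mean $p_v(w)=\theta_{v,w}/(\theta_{v,w}+\theta_{v,o_v})$, and these means have the same order as $u_v$.

The algorithm keeps two separate tables of empirical means. The table $\hat p$ uses targeted samples, with unsampled entries set to $1/2$. The table $\tilde p$ uses completed round-robin *sweeps*. Put
$$\psi(j)=j\log^2(2j),\qquad \ell=3\log(2K),\qquad \beta_n=\sqrt{\frac{\log(16NKn^2/\eta)}{2n}},\qquad\beta_0=\infty .$$

> **Algorithm 1: $\mathsf{PrefCUT}(\eta)$.** Each step $s=1,2,\dots$ lasts two rounds.
>
> 1. Sort $\hat p$, breaking ties by index, to obtain a profile $\hat\sigma$. Compute its depths $\hat\tau$ and centroid $\hat\rho$.
> 2. Let $n$ be the number of completed sweeps. Let $\tilde\rho$ be a matching of largest positive margin $\tilde m$ under $\tilde p$. If $n=0$ or no such matching exists, the tests on $\tilde m$ below fail.
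> 3. If $\eta>0$, apply two stopping tests.
>    - (a) Give each entry of $\hat p$ with $n'$ samples the interval $\hat p\pm\beta_{n'}$. Commit to $\hat\rho$ if, at every canonical cut of $\hat\sigma$, the intervals of the top set lie strictly above those of the agent's other candidates.
>    - (b) Commit to $\tilde\rho$ if $\tilde m>2\beta_n$.
> 4. For both rounds, play $\tilde\rho$ if $\tilde m\ge2\sqrt{\ell/n}$, and play $\hat\rho$ otherwise.
> 5. *First round.* Each agent $v$ active in $\hat\sigma$ draws a rank $i$ with probability proportional to $1/\psi(1+|i-\lceil\hat\tau_v\rceil|)$, and samples the candidate of that rank in $\hat\sigma$.
> 6. *Second round.* For each $i\le N$, agents $a_i$ and $b_{i+s}$ sample each other, with indices modulo $K$. Every $K$ steps complete a sweep.

Each step takes polynomial time, and each round uses at most $2N$ comparisons.

**Theorem 2 (Regret and Stopping Time of $\mathsf{PrefCUT}$).**

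*(i) With $\eta=0$, for every $T$,*
$$\mathbb E\,\mathrm{Reg}(T)\le C\kappa^2\min\Big\{H,\ \frac{K\log K}{\Delta_*^2}\Big\}\le \frac{C\kappa^2N}{\Delta^2}.$$

*(ii) With $0<\eta\le1/2$, the algorithm is $\eta$-correct and*
$$\mathbb E\,T_{\rm stop}\le C\kappa^2\min\Big\{H+H_{\max}\log\frac{K\kappa^2H_{\max}}{\eta},\ \frac{K}{\Delta_*^2}\log\frac{K\kappa}{\eta\Delta_*}\Big\}\le\frac{C\kappa^2}{\Delta^2}\Big(N+\log\frac{\kappa}{\eta\Delta}\Big).$$

(Proof in §B.)

*Sketch of Proof:* If $\hat\sigma$ is in the wrong island, Theorem 1(c) gives two candidates that are inverted across a true canonical cut. They also lie on either side of the rank around which their agent is sampling. A given cut is in this situation for $O(\kappa^2H(v,k))$ steps in expectation, however the rest of the market behaves. Summing expectations over the cuts requires no union bound. In the correct island all true cuts are sampled simultaneously, so the confidence term involves only $H_{\max}$.

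**Stricter Protocols:**

- *One comparison per round.* Serializing the algorithm multiplies the bounds by at most $2N$. The regret is $O(\kappa^2N^2/\Delta^2)$, and stopping takes $O\big(\kappa^2(N^2+N\log\frac{\kappa}{\eta\Delta})/\Delta^2\big)$ comparisons.
- *Every exploring round is charged,* as in the analysis of [16]. Taking $\eta=1/T$ gives regret at most $\mathbb E\,T_{\rm stop}+1=O\big(\kappa^2(N+\log\frac{\kappa T}{\Delta})/\Delta^2\big)$. This removes the factor $N$ from the $\log T$ term.
- *Every comparison must involve the current partner.* Omit the sweeps and always play $\hat\rho$, in which every active agent has a partner $z$. Use the two rounds to compare $w$ with $z$ and $o_v$ with $z$, tossing a fair coin for a self-comparison. Keep the result only if exactly one of $w,o_v$ wins, which has probability at least $2/(1+\kappa)^2$. Given this event, the winner is $w$ with probability $p_v(w)$. The sampling probability $\alpha$ in Lemma B.1 falls by a factor $O(\kappa^2)$, so the bounds in terms of $H$ and $\Delta$ hold with leading factor $\kappa^4$.

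### 4.3 Lower Bounds

**Theorem 3 (Limits of Any Learner).** *There are absolute constants $N_0,c_0>0$ such that the following hold for $N_0\le N\le K$ and $0<\delta\le1/K$.*

*(i) For every learner and every $T$, some market with $\kappa\le e$ and $\Delta_*\ge\delta$ has*
$$\mathbb E\,\mathrm{Reg}(T)\ge c_0\min\{T,\ K\log N/\delta^2\}.$$

*(ii) Suppose that after $R$ rounds a learner outputs all rankings correctly with probability at least $1/2$, on every market with $\kappa\le e$ and $\Delta\ge\delta$. Then $R\ge c_0K\log N/\delta^2$.*

*(iii) There is a market with $\kappa\le e$ and $\Delta=\delta$ on which every $\eta$-correct learner has $\mathbb E\,T_{\rm stop}\ge\frac{2}{\delta^2}\log\frac1{2.4\eta}$. Its expected number of comparisons is at least $N-1$ times this bound.*

(Proof in §C.)

By (i), the minimax regret over markets with $\kappa\le e$ and $\Delta_*\ge\delta$ is $\Theta(K\log K/\delta^2)$ for long horizons, whenever $K\le N^{O(1)}$. In particular, $\Delta$ cannot be replaced by $\Delta_*$ in the bound $O(N/\Delta^2)$. By (ii), that bound is of smaller order than the time needed to learn the rankings. By (iii), Theorem 2(ii) is optimal up to a constant, in both rounds and comparisons, for bounded $\kappa$ and $\eta\le\min\{e^{-N},\Delta\}$.

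## 5 Conclusion

A small perturbation of the market-clearing equation selects one certificate of stability for each profile and forces distinct certificates to conflict. Sampling near the cuts of the current certificate then gives regret $O(N/\Delta^2)$, with no logarithm in $T$, $N$ or $K$. Two questions remain open. We have not shown that linear growth in $N$ is necessary when all gaps are at least $\Delta$, since our matching regret lower bound concerns $\Delta_*$. Also, the canonical certificate need not be the cheapest to verify, so we do not claim optimality on each individual market.

## A Algorithmic Theory

**Proof of Lemma 3.1.** Define $\Phi(\tau)=\tau-\frac12(F(\tau)-\mathbf 1)$ on $\mathbb R^{N+K}$. Raise a single coordinate $\tau_v$ by $h>0$. Then each $x_{vw}$ rises by some $h_w\ge0$, and $(\tau_v-n_v)^+$ rises by some $h_0\ge0$. We have $h_0+\sum_wh_w\le h$, because $\sum_wy_v(w)+(\tau_v-n_v)^+=\tau_v^+$.

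Coordinate $v$ of $\Phi$ changes by $h-\frac12(h_0+\sum_wh_w+\gamma h)\ge0$. Each coordinate $w\in O_v$ changes by $-h_w/2$, and the others do not change. The absolute changes sum to at most $(1-\gamma/2)h$. Changing one coordinate at a time shows that $\Phi$ is an $\ell_1$-contraction with factor $1-\gamma/2$. Banach's theorem gives existence and uniqueness. The solution is positive because $\tau_v\le0$ implies $F_v\le0$.

The space is covered by polyhedra on which $F$ is affine, with all coefficients having $O(\log K)$ bits. The solution is the only point of its polyhedron satisfying (1), so it is a vertex of a rational polyhedron. By Cramer's rule its denominators are at most $2^B$, for an explicit $B$ polynomial in $K$. Iterating $\Phi$ from $0$ for $O((B+\log K)/\gamma)$ steps approximates it within $2^{-2B-2}$, using numbers of polynomial length. Continued fractions then recover it exactly. ∎

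## B Learning Theory

Generate in advance an infinite sequence of targeted outcomes and an infinite sequence of sweep outcomes for every $(v,w)$. We call these sequences *tapes*. The stopping tests do not affect sampling, so we analyze the process that continues forever.

We use Hoeffding's maximal inequality: for Bernoulli sample means $\bar X_n$ with expectation $p$,
$$\Pr\big(\exists n'\ge n:\ |\bar X_{n'}-p|\ge z\big)\le2e^{-2nz^2}. \tag{3}$$
The logistic function has derivative at least $1/(4\kappa)$ on $[-\log\kappa,\log\kappa]$. Passing from $u_v$ to $p_v$ therefore shrinks distances by a factor of at most $4\kappa$.

### B.1 Tracking a Single Cut

Fix a true canonical cut $(v,k)$ with top set $S$, and drop the subscript $v$. Let $c$ be the image of its midpoint on the $p$-scale, and put $g(w)=|p(w)-c|$. The sorted values of $g$ satisfy $g_j\ge d_j/(4\kappa)$.

Let $\varepsilon_n\in[0,\infty]$ be deterministic. Let $\Lambda\ge1$ be such that
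$$\varepsilon_n\le \xi/4\quad\text{whenever }\xi\in[g_1/2,1]\text{ and }n\ge\Lambda/\xi^2. \tag{4}$$
Write $\hat p_n(w)$ for the mean of the first $n$ targeted outcomes of $w$, and set
$$e_w(n)=\sup_{n'\ge n}\ \min\{1,\ |\hat p_{n'}(w)-p(w)|+\varepsilon_{n'}\}.$$
This is nonincreasing in $n$ and depends only on the tapes.

At the start of a step, call $w$ *unsettled* if $e_w(n)\ge g(w)/2$, where $n$ is its current number of targeted samples. Call the step *straddling* if $v$ is active in $\hat\sigma$ and, with $\pi=\lceil\hat\tau_v\rceil$, both of the following hold:

- some candidate outside $S$ has empirical rank at most $\pi+1$;
- some candidate in $S$ has empirical rank at least $\pi-1$.

**Lemma B.1.** *Let $R$ count the straddling steps at which some candidate is unsettled. For every $q\ge1$,*
$$\|R\|_q:=(\mathbb E R^q)^{1/q}\le C\kappa^2(q+\Lambda)H(v,k).$$

*Proof.* Give each counted step the *scale* $\xi\in\{1,\frac12,\frac14,\dots\}$ for which the largest current value of $e_w$ among unsettled candidates lies in $(\xi/2,\xi]$. Necessarily $\xi\ge g_1/2$. Fix a scale, let $R_\xi$ count its steps, and put
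$$I=\{w:g(w)\le2\xi\},\qquad J=\{w:g(w)\le6\xi\},\qquad j=|J|.$$

*Every member of $I$ is ranked near $\pi$.* At a step of scale $\xi$, all unsettled candidates belong to $I$. Every candidate has estimation error at most $\max\{\xi,g(w)/2\}$. Consequently:

- estimates of members of $I$ are within $3\xi$ of $c$;
- estimates of candidates outside $I$ are on the correct side of $c$;
- estimates of candidates outside $J$ are more than $3\xi$ from $c$.

Let $k_0=|S\setminus J|$. The members of $I$ are ranked below all of $S\setminus J$ and above all candidates outside $S\cup J$. Their ranks thus lie in $[k_0+1,k_0+j]$. Likewise, every candidate outside $S$ has rank at least $k_0+1$, and every member of $S$ has rank at most $k_0+j$. Straddling now gives $k_0\le\pi\le k_0+j+1$. So every member of $I$ is within $j$ ranks of $\pi$.

The normalizing constant in line 5 is at most $1/\log^22+2/\log2<5$. Each member of $I$ is therefore sampled with probability at least
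$$\alpha=\frac1{5\psi(j+1)}.$$

*The number of steps at one scale.* Let $L$ be the least $n$ with $e_w(n)\le\xi/2$ for all $w\in I$. By (3) and (4), $\Pr(L>n)\le2je^{-n\xi^2/8}$ for $n\ge\Lambda/\xi^2$. Hence
$$\|L\|_q\le C(\Lambda+q+\log 2j)/\xi^2 .$$

Condition on all tapes, which fixes $L$. Whether a step is counted at scale $\xi$ is determined before its random ranks are drawn. At every such step, some member of $I$ has fewer than $L$ samples. So if $R_\xi>m$, some member of $I$ was sampled fewer than $L$ times in the first $m$ of these steps. For $m\ge2L/\alpha$, comparison with a binomial variable gives
$$\Pr(R_\xi>m\mid\text{tapes})\le j\Pr(\mathrm{Bin}(m,\alpha)<L)\le je^{-m\alpha/8}.$$
It follows that
$$\|R_\xi\|_q\le\frac{C(\|L\|_q+q+\log2j)}{\alpha}\le C(q+\Lambda)\frac{j\log^3(2j)}{\xi^2}.$$

*Summing over scales.* We have $j\log^3(2j)\le C\sum_{i\le j}\log^3(2i)$, and $i\le j$ means $\xi\ge g_i/6$. By Minkowski's inequality,
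$$\|R\|_q\le C(q+\Lambda)\sum_i\log^3(2i)\sum_{\xi\ge g_i/6}\xi^{-2}\le C(q+\Lambda)\sum_i\frac{\log^3(2i)}{g_i^2}.$$
The bound $g_i\ge d_i/(4\kappa)$ completes the proof. ∎

**Lemma B.2.** *Let $W$ count the steps at which $\hat\sigma$ is outside the true island. Then $\mathbb EW\le C\kappa^2H$.*

*Proof.* Let $\hat y$ and $y$ be the empirical and true consent vectors at such a step. Theorem 1(c) gives $v,w,w'$ with $y_v(w)>\hat y_v(w)$ and $y_v(w')<\hat y_v(w')$.

Since $y_v(w)>0$ and $y_v(w')<1$, Lemma 2.1 gives a true canonical cut whose top set contains $w$ but not $w'$. Since $\hat y_v(w')>0$ and $\hat y_v(w)<1$, agent $v$ is active in $\hat\sigma$, and its empirical ranks satisfy $\hat r_v(w')\le\lceil\hat\tau_v\rceil\le\hat r_v(w)$. The step is therefore straddling for that cut.

Moreover, $\hat p(w')\ge\hat p(w)$ although $p(w')<c<p(w)$. One of the two has estimation error at least its distance from $c$, so it is unsettled. Apply Lemma B.1 with $\varepsilon_n=0$ and $q=\Lambda=1$, and sum over the true canonical cuts. ∎

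### B.2 Proof of Theorem 2(i)

Put $\mu=\Delta_*/(4\kappa)\le1$. Some matching has margin at least $\mu$ under $p$. Let $E_n$ be the largest error in $\tilde p$ after $n\ge1$ sweeps. Finite margins under $p$ and $\tilde p$ differ by at most $2E_n$. Define
$$D_n=\big\{E_n\ge\max\{\sqrt{\ell/n},\ \mu/4\}\big\}.$$
By (3),
$$\Pr(D_n)\le4NKe^{-\ell-n\mu^2/16}\le\frac{e^{-n\mu^2/16}}{2K}.$$
Each value of $n$ lasts $2K$ rounds. The expected number of rounds during which the current $D_n$ holds is thus at most $16/\mu^2$.

If $\tilde\rho$ is played and is unstable, then $\tilde m\le2E_n$. We also have $\tilde m\ge2\sqrt{\ell/n}$ and $\tilde m\ge\mu-2E_n$, so $D_n$ holds. If $\hat\rho$ is unstable, then $\hat\sigma$ is outside the true island. Therefore
$$\mathbb E\,\mathrm{Reg}(T)\le2\,\mathbb EW+16/\mu^2 .$$
By Theorem 1(b), the true centroid has margin at least $2\min d_1$ under $u$, where the minimum is over the true canonical cuts. Hence $1/\Delta_*^2\le CH$, and Lemma B.2 gives regret at most $C\kappa^2H$.

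For the other bound, suppose $n\ge16\ell/\mu^2$ and $D_n$ fails. Then $E_n<\mu/4$, so $\tilde m>\mu/2\ge2\sqrt{\ell/n}$. Thus $\tilde\rho$ is played, and it is stable by the previous paragraph. It follows that
$$\mathbb E\,\mathrm{Reg}(T)\le2K\Big(\frac{16\ell}{\mu^2}+1\Big)+\frac{16}{\mu^2}\le\frac{C\kappa^2K\log K}{\Delta_*^2}.$$
The bound in terms of $\Delta$ follows from (2). ∎

### B.3 Proof of Theorem 2(ii)

**Correctness:** There are $4NK$ tapes. The probability that some mean of the first $n$ outcomes of a tape errs by more than $\beta_n$ is at most $\sum_n\eta/(2n^2)<\eta$. Suppose this does not happen. If test (a) succeeds, the true profile has the same top sets as $\hat\sigma$ at the canonical cuts of $\hat\sigma$, so $\hat\rho$ is stable by Theorem 1. If test (b) succeeds, $\tilde\rho$ has positive margin under $p$ and is stable.

**The First Bound:** Apply the definitions of §B.1 with $\varepsilon_n=\beta_n$, and let $R_{v,k}$ be the count for the cut $(v,k)$. Since $1/g_1^2\le C\kappa^2H_{\max}$, condition (4) holds at every true canonical cut with $\Lambda=C\log(K\kappa^2H_{\max}/\eta)$.

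Consider a step at which $\hat\sigma$ is in the true island. Its canonical cuts and their top sets are the true ones. The step is straddling for each of them, as witnessed by the candidates of empirical ranks $k$ and $k+1$. If no cut has an unsettled candidate, every interval lies on the correct side of the corresponding threshold $c$, and test (a) succeeds.

So if test (a) fails at this step, some cut $(v,k)$ has an unsettled candidate. By monotonicity of $e_w$, that candidate was also unsettled at every earlier step. Hence $R_{v,k}$ counts all steps spent in the true island so far. This proves
$$T_{\rm stop}\le2\big(W+\max_{(v,k)}R_{v,k}\big).$$
There are at most $4N$ cuts. Taking $q=\log(4N)$ in Lemma B.1 gives
$$\mathbb E\max_{(v,k)}R_{v,k}\le(4N)^{1/q}\max_{(v,k)}\|R_{v,k}\|_q\le C\kappa^2\Lambda H_{\max}.$$
Here $q\le C\Lambda$, because $d_1\le\log\kappa$ implies $\kappa^2H_{\max}\ge1$. Together with Lemma B.2, this proves the first bound.

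**The Second Bound:** Take $n_0=\lceil C\mu^{-2}\log(K/(\eta\mu))\rceil$, with $C$ large enough that $4NKe^{-n_0\mu^2/8}\le1$ and $\beta_n\le\mu/4$ for $n\ge n_0$. After $n\ge n_0$ sweeps, test (b) succeeds unless $E_n\ge\mu/4$. By (3), the expected number of sweeps before stopping is at most
$$n_0+\sum_{n\ge n_0}4NKe^{-n\mu^2/8}\le n_0+1+8/\mu^2 .$$
Multiplying by $2K$ proves the second bound.

Finally, $(K-1)\Delta\le\log\kappa$ gives $K\le2\kappa/\Delta$. With (2), this yields the bound in terms of $\Delta$. ∎

## C Statistical Theory

Two Bernoulli laws whose log-odds differ by at most $2\delta$ have relative entropy at most $\delta^2/2$. The next lemma combines this fact with two standard ideas: the logarithmic cost of solving many noisy problems at once [9], and a product argument for separate query budgets [20].

**Lemma C.1.** *Each of $m>16$ agents has an independent uniform index in $\{1,\dots,L\}$, where $L\ge4$. Under index $i$, its utility vector differs from a known base vector only on a set $U_i$, and each pairwise utility difference changes by at most $2\delta$. The sets $U_i$ are disjoint, and all other agents' utilities are known. After $R\le L\log(m/16)/(4\delta^2)$ rounds, any learner guesses all $m$ indices with probability at most $1/e$.*

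*Proof.* First consider one agent and at most $R$ comparisons. Let $P_0$ be the law of the interaction under the base vector, and $P_i$ the law under index $i$. Each comparison meets at most two of the sets $U_i$. So for at least $L/2$ indices, the $P_0$-expected number of comparisons meeting $U_i$ is at most $4R/L$. For these indices, the chain rule gives $\mathrm{KL}(P_0\|P_i)\le2R\delta^2/L$.

At most one index is output with $P_0$-probability above $1/2$. For each of the remaining indices among those above, of which there are at least $L/4$, data processing gives
$$\frac{2R\delta^2}{L}\ge\frac12\log\frac1{P_i(\text{output}\ne i)}-\log2 .$$
The average error probability is therefore at least $\frac1{16}e^{-4R\delta^2/L}\ge1/m$.

Now consider all $m$ agents. Let $V_a$ be the optimal probability of guessing the index of agent $a$ alone, given its own comparisons and the number of remaining rounds. Conditional on the full history, the indices are independent, since their likelihood factors. Once the next queries are chosen, the answers are conditionally independent, and no $V_a$ increases in expectation. Hence $\prod_aV_a$ is a supermartingale. It starts at no more than $(1-1/m)^m\le1/e$, and its final value bounds the conditional probability of guessing every index. ∎

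**Proof of Theorem 3.** In the *ordered market*, every agent gives its $j$-th candidate utility $-j\delta$. All markets below keep these utilities on side $\mathcal B$. Their unique stable matching is therefore obtained by letting $a_1,a_2,\dots$ choose in turn. All of them have $\kappa\le e$.

(i) Let $m=\lfloor\sqrt N/2\rfloor$. Modify the ordered market by giving each of $a_1,\dots,a_m$ distinct base utilities in $[0,\delta]$, and adding $2\delta$ to an independent, uniformly chosen favourite. The favourites are distinct with probability at least $1-m^2/(2K)\ge7/8$.

On that event, the stable matching gives each modified agent its favourite, and it has margin at least $\delta$. Indeed, a modified agent prefers its partner to every other candidate by at least $\delta$. In any other pair outside the matching, one agent prefers its partner, and that agent's utilities are $\delta$-separated.

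Playing the stable matching identifies all the favourites. Apply Lemma C.1 with $L=K$ and $U_i=\{b_i\}$. Conditional on distinct favourites, $\rho_t$ is stable with probability at most $8/(7e)<1/2$ whenever $t-1\le K\log(m/16)/(4\delta^2)$. Sum over these $t\le T$ and fix a choice of distinct favourites with at least the average regret. For $N\ge N_0$ we have $\log(m/16)\ge c_0\log N$, which proves (i).

(ii) Start from the ordered market. Let each agent in $\mathcal A$ swap the utilities of one uniformly chosen pair $U_i=\{b_{2i-1},b_{2i}\}$. Every resulting market has $\Delta=\delta$. Lemma C.1 with $m=N$ and $L=\lfloor K/2\rfloor$ proves (ii).

(iii) Use the ordered market, and assume $\eta<1/2.4$, since otherwise there is nothing to prove. For $i<N$, swapping the utilities of $a_i$ for $b_i$ and $b_{i+1}$ changes the unique stable matching. Only comparisons by $a_i$ are affected, each with relative entropy at most $\delta^2/2$.

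We apply the change-of-measure inequality [14, Lemma 1]. It states that the expected relative entropy accumulated up to a stopping time is at least the binary relative entropy between the two probabilities of any event determined by that time. Take the event that the learner outputs the stable matching of the ordered market. This gives
$$\frac{\delta^2}{2}\,\mathbb E[\text{comparisons by }a_i]\ge\mathrm{kl}(1-\eta,\eta)\ge\log\frac1{2.4\eta}.$$
Each agent makes at most one comparison per round, which gives the bound on $T_{\rm stop}$. Summing over $i<N$ gives the bound on comparisons. ∎
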